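# Machine Games with LDL Goals over Finite Traces Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterated Boolean games with goals in Linear Dynamic Logic on finite traces (LDL_f), strategies are finite-state machines, but the players do not care how large these are. We add the classical tie-breaker of machine games: a player first wants its goal, and then wants as few states as possible. We prove that the existence of a pure Nash equilibrium becomes undecidable, and in fact r.e.-complete. This holds with two players, perfect information, a fixed set of variables, and goals in the fragment LTL_f. There is also one fixed game for which checking temporal properties of the equilibria is undecidable, and whose equilibrium runs are not ω-regular. Existence remains undecidable if the players ignore savings of at most k states, for any fixed k. It also remains undecidable if strategies are myopic, or if size is measured by transitions or by memory.

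**Keywords:** Games, Temporal Logic, Bounded Rationality, Rational Verification, Undecidability.

## 1. Introduction

A *Boolean game* [9] gives each player some propositional variables to control and a formula to make true. In an *iterated* Boolean game [6], the variables are set over infinitely many rounds and the formulae are temporal. Gutierrez, Perelli and Wooldridge [8] study LDL_f goals, which must be met on a finite prefix of the play. They show that an automaton recognises the runs of the Nash equilibria. One can therefore decide whether an equilibrium exists, and whether some or every equilibrium has a given temporal property.

Strategies in these games are finite-state machines, and their states are free. A player will keep any number of states to answer a deviation that never happens. Game theory has a standard correction for this, the *machine game* of Rubinstein [13] and Abreu and Rubinstein [1]. In its mildest form, a player prefers the smaller of two machines that serve its goal equally well. We call the resulting equilibria *frugal*.

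One might expect a preference for small machines to shorten the search for an equilibrium. In this paper we show that it makes the search undecidable.

Firstly, the existence of a frugal equilibrium is r.e.-complete for two players with LTL_f goals (Theorem 2). Consequently, no computable function bounds the size of the smallest frugal equilibrium. The number of players is optimal, since a one-player game always has a frugal equilibrium.

Secondly, regularity of the equilibrium runs fails. Every recursively enumerable set can be read off the frugal equilibrium runs of a single two-player game (Theorem 3).

Thirdly, undecidability does not depend on one particular way of counting. It survives any fixed additive tolerance, the restriction to myopic strategies, and two other standard measures of size (Theorems 4 and 5). With a given positive price per state the problem is decidable, but existence at all sufficiently small prices is not (Theorem 6).

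The proof uses minimality to check a computation that a regular goal cannot check. Two machines that must end a repetition in the same round force each other to count. An alternative way of winning then caps each machine at exactly the states needed for this. Having no states to spare, each machine must reuse its counting states as one counter of a two-counter program. A wrong update of that counter is a shortcut, which the opponent can splice into a winning play that needs one state fewer.

### Motivation and Previous Work

Rational verification predicts the behaviour of a system from the equilibria of its components. Simple components are modelled in [8] by admitting only memoryless or only myopic strategies. In the work of Neyman [11] and Papadimitriou [12], a bound on the number of states is given in advance. Machine games instead let the players decide how simple to be, so there is no bound to search within.

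The closest earlier work is that of Abreu and Rubinstein [1] on two-player repeated games. They prove that equilibrium machines have equally many states, and that the two players' actions along the play are in one-to-one correspondence. Banks and Sundaram [2] also charge for transitions, and find that only stage-game equilibria are then played. We take two ideas from [1, 13]: every state must be used on the equilibrium play, and an introductory phase can justify states that serve another purpose. Our results show that with temporal goals, no structure theorem can yield a decision procedure.

Known undecidability results for equilibria rely on other features. Examples are imperfect information with at least three players [5, 7], stochastic games [14], and ω-automatic preferences in non-cooperative synthesis [3]. In these works, preferences depend only on the outcome. Recent work on minimal rational synthesis [15] likewise keeps Boolean payoffs and ordinary equilibria. To our knowledge, the decidability of machine games with temporal goals has not been settled before.

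## 2. Formal Framework

### 2.1 Games with Goals over Finite Traces

A game has players 1, …, n and a finite set Φ of variables, partitioned into sets Φ_1, …, Φ_n. In each round the players simultaneously choose valuations of their own variables. A *play* is the resulting word in (2^Φ)^ω. Player i has an LDL_f goal γ_i, and *wins* if some finite prefix of the play satisfies γ_i.

We need only one fact about the logics. LDL_f defines exactly the regular sets of finite traces, LTL_f defines exactly the star-free ones, and the translations are effective [4]. We therefore specify γ_i by a set W_i of finite words. All sets W_i constructed below are star-free.

### 2.2 Strategies and Frugal Equilibria

As in [8], a strategy for player i is a machine M = (Q, q⁰, δ, τ), with transition function δ: Q × 2^Φ → Q and action function τ: Q → 2^{Φ_i}. Its *size* |M| is |Q|. It is *myopic* if δ ignores its second argument. A profile of machines determines a play. The profile is a *Nash equilibrium* if no losing player can win by changing its own machine.

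**Definition 1.** A *frugal equilibrium* is a Nash equilibrium in which no player has a smaller machine that does at least as well for its goal against the other players' machines.

These are the Nash equilibria for the lexicographic preference "goal first, size second". In a frugal equilibrium, every loser has one state, and every winner has a winning machine of minimum size.

**Example 1.** Two players control p and q respectively. Both have the goal ⟨(¬p ∧ ¬q)*⟩(p ∧ q). Let each wait m rounds and then raise its variable. A player who wants to win must wait exactly m rounds while seeing a constant input, which takes m + 1 states. So this game has frugal equilibria of every size.

**Equilibrium checking.** We study the problems of [8], with frugal equilibria in place of Nash equilibria.

- **NE Membership.** Given a game and a profile, is the profile a frugal equilibrium?
- **NE Non-Emptiness.** Given a game, does it have a frugal equilibrium?
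- **E/A-Nash.** Given a game and an LDL_f formula φ, does the play of some/every frugal equilibrium have a prefix satisfying φ?

### 2.3 Notation for Two Players

In a two-player game, j always denotes the opponent of i. Both players choose *letters* from an alphabet A, coded by valuations. We add unused letters to make its size a power of two; this affects none of the arguments. Since a machine's state determines its own letter, we may regard it as reading only the opponent's letter.

We write ⟨a, b⟩_i for a round in which i plays a and j plays b. We write ⟨a⟩ for a round in which both play a. A dot stands for an arbitrary letter.

A finite word of rounds is *consistent* with a machine of player i if, in each round, i's letter is the one the machine outputs after the earlier rounds. Thus M_i wins against M_j exactly when some word of W_i is consistent with both.

## 3. NE Membership

A given profile can still be checked. We assume that machines are given by their tables.

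**Theorem 1.** *NE Membership is in PSPACE. Hence NE Non-Emptiness and E-Nash are r.e., and A-Nash is co-r.e.*

*Proof.* By [8], one can test in polynomial space whether a profile is a Nash equilibrium. The on-the-fly product construction used there also tests whether the play of a profile satisfies a given formula. For each player, run through all smaller machines and test whether one of them does at least as well. Each of these machines has a table no larger than the input. The remaining claims follow by enumerating profiles. ∎

## 4. NE Non-Emptiness and Equilibrium Checking

We first collect some facts about counting states. We then turn a counter program into a game.

### 4.1 Counting States

**Lemma 1.** *Let u be a word of m ≥ 1 rounds, and fix a player i.*

(a) *The word u is consistent with a myopic machine of i with m states. If u contains rounds ⟨a, b⟩_i and ⟨a, b′⟩_i with b ≠ b′, then it is consistent with a machine with m − 1 states.*

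(b) *Let u be consistent with M. Suppose M is in the same state at the start of two factors ⟨a, b⟩_i^r ⟨a′, ·⟩_i and ⟨a, b⟩_i^{r′} ⟨a″, ·⟩_i of u, where a′ ≠ a and a″ ≠ a. Then r = r′ and a′ = a″.*

*Proof.* For (a), use one state per round. The states of the two special rounds have the same output and are left on different inputs, so they can be merged. For (b), under the constant input b, a state determines when the output first differs from a and what it then is. ∎

The following device excludes equilibria with a loser. Fix distinct letters o_1, o_2, o_3, and put

Open = ⟨o_1⟩⟨o_2⟩⟨o_3⟩,

Foul_i = { ⟨o_1⟩ ⋯ ⟨o_{r−1}⟩ ⟨o_r, b⟩_i : 1 ≤ r ≤ 3, b ≠ o_r }.

Call a game (W_1, W_2) *guarded* if two conditions hold:

- each W_i consists of Foul_i and of words that begin with Open;
- W_1 ∪ W_2 is prefix-free, that is, none of its words is a proper prefix of another.

**Lemma 2.** *In a guarded game, a player facing a machine with r ≤ 2 states can win with a myopic machine with r + 1 states. The play of every frugal equilibrium has a prefix in W_1 ∩ W_2.*

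*Proof.* Play o_1, …, o_{r+1}. The opponent cannot output r + 1 different letters, so a winning foul occurs.

Suppose that i loses in a frugal equilibrium. Then i has one state. So j can win with two states, and hence has at most two. But then i can win, a contradiction. Both players therefore win, and by prefix-freeness they win on the same prefix. ∎

### 4.2 Counter Programs

Let F = {lo, mid, hi} be a set of *flags*. For a *capacity* N ≥ 2 and a value v ∈ {0, …, N}, let flag(v) be lo if v = 0, hi if v = N, and mid otherwise.

A *program* has a finite set C = C_1 ⊔ C_2 of control states, including distinct states start ∈ C_1 and halt. For c ∈ C_j ∖ {halt} and f ∈ F, it specifies

step(c, f) = (c′, Δ), where c′ ∈ C_{3−j} and Δ ∈ {−1, 0, 1}.

We require Δ ≥ 0 if f = lo, and Δ ≤ 0 if f = hi.

The *run with capacity N* begins in start with two counters at 0. In state c ∈ C_j, it applies step to c and the flag of counter j, adds Δ to that counter, and moves to c′. The two counters are thus used alternately.

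**Lemma 3.** *For every r.e. set X ⊆ ℕ there is a program with a marked control state such that y ∈ X if and only if, for some N ≥ 2, the run with capacity N halts after exactly y visits to the marked state.*

*Proof.* Take a register machine with registers r_1, …, r_m, where m ≥ 2, that behaves as follows on any initial contents. It empties r_2, …, r_m. It then executes a marked instruction r_1 times, preserving r_1. Finally, it halts if and only if r_1 ∈ X.

Minsky [10, Ch. 14] simulates such a machine with two counters. The first holds the code p_1^{r_1} ⋯ p_m^{r_m}, for distinct primes p_1, …, p_m. The second is used to multiply and divide the code by these primes. A factor coprime to the primes is carried along unchanged, so any positive number can serve as the initial code. Testing or decrementing a register never takes a counter above the current code.

Our program raises counter 1 until its flag is hi, and then runs this simulation. It loops forever if asked to increment a counter at hi. Idle steps provide the alternation and the marked state.

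If the run halts, its number of marked visits is the exponent of p_1 in N, and this number is in X. Conversely, let y ∈ X and N = p_1^y p_2^z. Emptying r_2 stays within the capacity, and the values needed afterwards do not depend on z. So the run halts for large z. ∎

A *record* is a word of rounds numbered 0, …, h, of the following form. In round r, one player plays a flag f_r and the other plays a control state z_r. The flag comes from player 1 if r is even, and from player 2 if r is odd. We require that:

- z_0 = start and f_0 = f_1 = lo;
- z_h = halt, and no earlier z_r is halt;
- for r < h, step(z_r, f_r) = (z_{r+1}, Δ_r) for some Δ_r.

These conditions are local, so the set of records is star-free. A record is *true for N* if every f_r is the flag of the relevant counter after r steps of the run with capacity N. A true record exists exactly when that run halts. An arbitrary record may lie about the flags.

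### 4.3 The Game

Fix a program with C = {c_1, …, c_ℓ}, and a star-free set L of records. We define a game G(L). Its alphabet contains

o_1, o_2, o_3, the control states, the flags, t_+, t_−, a_+, a_−, d_+, d_−, and e_1, …, e_7.

For a sign s ∈ {+, −}, put first(+) = last(−) = lo and first(−) = last(+) = hi. Define

Pre = Open · ⟨c_1⟩⁺ ⋯ ⟨c_ℓ⟩⁺,

Gate = ⟨lo⟩ ⟨mid⟩⁺ ⟨hi⟩,

Sweep(i, s) = ⟨t_s, lo⟩_i ⟨a_s, first(s)⟩_i ⟨d_s, mid⟩_i⁺ ⟨d_s, last(s)⟩_i,

Main = Pre · Gate · Sweep(1, +) · Sweep(1, −) · Sweep(2, +) · Sweep(2, −) · L.

In Pre and Gate the players count together. In Sweep(i, s), player i drives the opponent's counter from one end to the other. The last part of Main claims to be a halting computation.

Each player can also win alone, by completing a *test*. Let

Exit_i(f, r) = ⟨e_1, f⟩_i ⟨e_2, ·⟩_i ⋯ ⟨e_r, ·⟩_i.

The tests of player i are the words of the following three forms.

**(T0)** Pre · ⟨lo⟩ ⟨mid⟩⁺ · Exit_i(hi, 7).

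**(T1)** Pre · ⟨t_s, lo⟩_i ⟨a_s, first(s)⟩_i ⟨d_s, mid⟩_i⁺ · Exit_i(last(s), 6).

**(T2)** Pre · ⟨t_s, lo⟩_i · U · ⟨c, f⟩_i ⟨g, c′⟩_i · ⟨d_s, mid⟩_i* · Exit_i(last(s), 5 + sΔ).

Here s is either sign. In (T2), the word U is empty or belongs to ⟨a_s, first(s)⟩_i ⟨d_s, mid⟩_i*. Moreover c ∈ C_j ∖ {halt}, f and g are flags, and step(c, f) = (c′, Δ). So (T2) is a sweep with one program step spliced in. The length of its exit compensates for the distance that this step is supposed to cover.

Finally, let W_i be the union of Foul_i, Main, and the tests of player i. This set is star-free.

The game is guarded, and W_1 ∩ W_2 = Main, for the following reasons. A word of Main ends at its first round that pairs halt with a flag. It contains no e_1, and it has four rounds with a letter t_s, whereas a test has at most one such round before its first e_1. In a test, the first e_1 is played by the tester alone, and the word up to that round determines the length of the exit.

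### 4.4 The Equilibria of the Game

By Lemma 2, the play of a frugal equilibrium of G(L) has exactly one prefix in Main. Call the record that ends this prefix the *record of the equilibrium*.

**Lemma 4.** *A record w is the record of a frugal equilibrium of G(L) if and only if w ∈ L and w is true for some N ≥ 2.*

*Proof.* We treat the two implications in turn.

**From right to left.** Let w ∈ L be true for N. Put

P = 3 + ℓ(N + 1) and B = P + N + 7.

For each player j we build a machine H_j with the following B states:

- o_1, o_2, o_3, t_±, a_± and d_±, each of which outputs its name;
- (c, v), for c ∈ C and 0 ≤ v ≤ N, which outputs c;
- [v], for 0 ≤ v ≤ N, which outputs flag(v).

The initial state is o_1. The transitions, on the opponent's letter, are as follows.

1. *Pre.* On any letter, o_1 → o_2 → o_3 → (c_1, 0). On c_r, the state (c_r, v) goes to (c_r, v + 1) if v < N. On c_r, the state (c_r, N) goes to (c_{r+1}, 0), or to [0] if r = ℓ.
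2. *Gate.* On flag(v), the state [v] goes to [v + 1] if v < N.
3. *Driving.* On any letter, t_s → a_s → d_s. On mid, d_s stays where it is.
4. *Being driven.* The state [0] goes to [0] on t_+, to [N] on t_−, and to [1] on a_+. The state [N] goes to [N − 1] on a_−. For 0 < v < N, the state [v] goes to [v ± 1] on d_±.
5. *Computing.* On c ∈ C_j ∖ {halt}, the state [v] goes to (c′, v + Δ), where step(c, flag(v)) = (c′, Δ). On any flag, (c, v) goes to [v].
6. *Changing phase.* The last rounds of Gate and of the four sweeps are five different rounds, and none is covered above. After each of the first four, the next driver goes to the appropriate t_s and its opponent goes to [0]. After the fifth, player 1 goes to [0] and player 2 goes to (start, 0).

The remaining transitions are arbitrary. The play of (H_1, H_2) has a prefix in Main that ends in w, so both players win.

Now let M be any machine of player i that wins against H_j, on a word u ∈ W_i. We show that |M| ≥ B.

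The machine H_j always plays the three opening letters, so u ∉ Foul_i. Hence u begins with a word of Pre, in which H_j makes every block ⟨c_r⟩⁺ last exactly N + 1 rounds. Player i changes its letter after each block. By Lemma 1(b), M has at least P states whose outputs are opening letters or control states.

We count the states with other outputs. A block of Gate, (T0) or (T1) in which H_j plays mid lasts exactly N − 1 rounds, and player i changes its letter after it. Lemma 1(b) then gives the following lower bounds.

| Form of u | Counting states | Other letters of player i | Total |
|---|---|---|---|
| Main | N − 1, with output mid | lo, hi, t_±, a_±, d_± | N + 7 |
| (T0) | N − 1, with output mid | lo, e_1, …, e_7 | N + 7 |
| (T1) | N − 1, with output d_s | t_s, a_s, e_1, …, e_6 | N + 7 |

For (T2), let the *position* of [v] be v if s = +, and N − v if s = −. After U, the machine H_j is at position x = |U|. After the two spliced rounds it is at position x + sΔ. So exactly N − x − sΔ rounds ⟨d_s, mid⟩_i follow before the exit.

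Player i follows its first block of d_s with c, and its second with e_1. By Lemma 1(b), its states in all these rounds are distinct. It therefore has at least x + (N − x − sΔ) = N − sΔ states with output a_s or d_s. The letters t_s, g and e_1, …, e_{5+sΔ} need 7 + sΔ more. The total is again N + 7.

In every case |M| ≥ P + N + 7 = B. So (H_1, H_2) is a frugal equilibrium.

**From left to right.** Let (M_1, M_2) be a frugal equilibrium, and consider the prefix of its play in Main. Let P be the length of its Pre part, let N − 1 be the number of rounds ⟨mid⟩ in its Gate, and put B = P + N + 7. Its record w belongs to L. We show that w is true for N.

*Step 1: there are no spare states.* By Lemma 1(b), M_i uses P states in Pre, and N − 1 states with output mid in Gate. It also plays the eight letters lo, hi, t_±, a_± and d_±. Hence |M_i| ≥ B.

On the other hand, player i could follow the play until the opponent is about to show hi in Gate, and then exit. This is a test (T0) of length B. By Lemma 1(a) and frugality, |M_i| ≤ B.

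So each machine has exactly one state with output lo, exactly one with output hi, and exactly N − 1 with output mid. Call these its *flag states*. In particular, M_j is in the same state immediately after Pre as at the start of Sweep(i, s), since it plays lo at both points.

*Step 2: each sweep visits every flag state.* Fix i and s. Omit the first round of Sweep(i, s), and number its remaining rounds 0, …, N′. By Lemma 1(b), the states of M_j in rounds 1, …, N′ − 1 are distinct. They all output mid, so N′ ≤ N.

By Step 1, player i can replay this sweep immediately after Pre, and exit in its last round. This is a test (T1) of length P + N′ + 7. Frugality gives N′ ≥ N.

Hence the round numbers define a bijection pos_s from the flag states of M_j to {0, …, N}. It sends the state with output first(s) to 0, and the state with output last(s) to N.

*Step 3: no program step is a shortcut.* Consider rounds r, r + 1 and r + 2 of the record. Let j be the player who plays f_r, and let q and q′ be its states in rounds r and r + 2. We claim that, for both signs s,

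pos_s(q′) ≤ pos_s(q) + sΔ_r.  (∗)

Write x = pos_s(q) and x′ = pos_s(q′), and suppose that x′ > x + sΔ_r. If x = 0, then f_r = first(s), and so sΔ_r ≥ 0. Thus x + sΔ_r ≥ 0 in all cases, and x′ ≥ 1.

Let player i play its own letters from the following pieces of the equilibrium play:

- Pre, and then the first round of Sweep(i, s);
- rounds 0, …, x − 1 of that sweep, which bring M_j to q;
- rounds r and r + 1 of the record, which bring M_j to q′;
- rounds x′, …, N − 1 of the sweep, which bring M_j to its state with output last(s).

It then plays e_1, …, e_{5+sΔ_r}. The result is a test (T2) consistent with M_j. Its length is

P + 1 + x + 2 + (N − x′) + 5 + sΔ_r = B + 1 + (x + sΔ_r − x′) ≤ B.

This test contains the round ⟨z_r⟩, in Pre, and also the round ⟨z_r, f_r⟩_i. By Lemma 1(a), player i can play it with at most B − 1 states. This contradicts frugality and proves (∗).

*Step 4: the record is true.* Let q_r be the state in round r of the player who plays f_r. Let v_r be the value of that player's counter after r steps of the run with capacity N. We prove by induction that the run is in control state z_r after r steps, and that

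pos_+(q_r) ≤ v_r and pos_−(q_r) ≤ N − v_r.  (∗∗)

The run starts in z_0. For r = 0 and r = 1, the state q_r outputs lo and v_r = 0, so (∗∗) holds.

The inequalities (∗∗) imply f_r = flag(v_r). Indeed, if v_r = 0, then pos_+(q_r) = 0, so f_r = lo. If f_r = lo, then pos_−(q_r) = N, so v_r = 0. The argument for v_r = N and hi is symmetric.

Hence, for r < h, the run moves to z_{r+1} and adds Δ_r to the counter. If r + 2 ≤ h, then v_{r+2} = v_r + Δ_r, and (∗) carries (∗∗) from r to r + 2. So every flag in w is correct. ∎

### 4.5 Undecidability and Expressiveness

For the program of Lemma 3, let L_y be the set of records with exactly y occurrences of the marked state. This set is star-free.

**Theorem 2.** *NE Non-Emptiness is r.e.-complete, already for two players, a fixed set of variables, and LTL_f goals. No computable function of the game bounds the size of a smallest frugal equilibrium.*

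*Proof.* Take X to be r.e.-complete. By Lemmas 3 and 4, G(L_y) has a frugal equilibrium if and only if y ∈ X. Its alphabet does not depend on y. Theorem 1 gives the upper bound. It also shows that a computable bound on size would make the problem decidable. ∎

**Theorem 3.** *For every r.e. set X there are a two-player game with LTL_f goals and a computable sequence of LTL_f formulae φ_y such that some frugal equilibrium satisfies φ_y if and only if y ∈ X.*

*In particular, there is a fixed game for which E-Nash is r.e.-complete and A-Nash is co-r.e.-complete. The plays of its frugal equilibria are not the ultimately periodic words of any ω-regular language.*

*Proof.* Use G(L), where L is the set of all records. Let φ_y define the words of Main whose record is in L_y. The first claim follows from Lemmas 3 and 4.

Now take X to be r.e.-complete, and let ψ_y define the other words of Main. The play of every frugal equilibrium has exactly one prefix in Main. So all frugal equilibria satisfy ψ_y if and only if y ∉ X.

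Finally, suppose the equilibrium plays were the ultimately periodic words of an ω-regular language R. Every nonempty ω-regular language contains such a word. Hence y ∈ X would hold exactly when R contains a play satisfying φ_y, which is decidable. ∎

## 5. Extensions and Restrictions

We now vary the players' preferences and the strategies available to them. For each measure of size below, there are only finitely many strategies of a given size. The r.e. upper bounds therefore follow as in Theorem 1.

**Games with tolerant players, and games with costly memory.** A *k-tolerant equilibrium* is a Nash equilibrium in which no player can reduce its size by more than k while doing at least as well for its goal. Frugal equilibria are the case k = 0.

In the *memory measure*, a strategy's action may depend on the last valuation as well as on its state, and only the states are counted. Strategies that depend on the last valuation alone then have size 1.

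One transformation handles both variants. Let G be a guarded game over A, and let K ≥ 2. Add new letters b_1, …, b_{K−1}, and group the rounds into *frames* of length K. A player is *in step* in round κ of a frame if it plays b_κ when κ < K, or a letter of A when κ = K.

For a word u of G, let û be obtained by inserting ⟨b_1⟩ ⋯ ⟨b_{K−1}⟩ before every round. In the game G^K, player i wins on the following words:

- û, for u ∈ W_i;
- û ⟨b_1⟩ ⋯ ⟨b_{κ−1}⟩ ρ, where u has no prefix in W_1 ∪ W_2, 1 ≤ κ ≤ K, and in the round ρ player i is in step while j is not.

These sets are star-free if W_1 and W_2 are. Their union is prefix-free, and their intersection is { û : u ∈ W_1 ∩ W_2 }.

Sizes in G are always numbers of states. In G^K, put λ = K for the state measure and λ = 1 for the memory measure.

**Lemma 5.** *Let k < λ. If G has a frugal equilibrium, then so does G^K. If G^K has a k-tolerant equilibrium, then G has a frugal equilibrium.*

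*Proof.* We first translate strategies in both directions.

A machine M of G gives a strategy M↑ of size λ|M|. It is always in step, and performs one move of M per frame. For the state measure, it stores its position in the frame. For the memory measure, it reads this position off its own last letter.

A strategy σ of G^K gives a machine σ↓ of G with at most max(1, |σ|/λ) states, such that u is consistent with σ↓ whenever û is consistent with σ.

For the state measure, split the states of σ into K classes, according to the position κ at which their output is in step. Choose a smallest class. If it is empty, then σ is out of step in the first frame, and any one-state machine will do. Otherwise this class is the state set of σ↓. To find the output of a state, run σ to the last round of the frame against an opponent in step. To find its successor, supply the opponent's letter and continue to position κ of the next frame. The initial state is the one at position κ of the first frame. Wherever σ falls out of step in this process, choose a fixed default.

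For the memory measure, use all states of σ, and sample them in the same way in the last round of each frame. The last valuation is then always ⟨b_{K−1}⟩, so the state determines the action.

These translations have the following property:

(†) If M wins against σ↓, then M↑ wins against σ.

To see this, let u be the winning word. Either the play of M↑ against σ begins with û, or σ falls out of step after simulating a proper prefix of u. That prefix has no prefix in W_1 ∪ W_2, so M↑ wins in both cases.

Now let (M_1, M_2) be a frugal equilibrium of G. By Lemma 2, both machines win and have at least three states. Both M_1↑ and M_2↑ then win. Suppose σ wins against M_j↑, which is always in step. Its winning word has the form û, so σ↓ wins against M_j. Thus |σ↓| ≥ |M_i|, and so |σ| ≥ λ|M_i|. Hence (M_1↑, M_2↑) is a frugal equilibrium.

Conversely, let (σ_1, σ_2) be k-tolerant, and suppose that i loses. Then |σ_i| ≤ k + 1 ≤ λ, so σ_i↓ has one state. By Lemma 2 and (†), j can win with size 2λ. Therefore |σ_j| ≤ 2λ + k < 3λ, and σ_j↓ has at most two states. By Lemma 2 and (†) again, i can win, a contradiction.

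So both players win, on a word û with u ∈ W_1 ∩ W_2. Hence both σ_1↓ and σ_2↓ win in G, and each has at least three states. If a machine M with |M| < |σ_i↓| won against σ_j↓, then M↑ would win against σ_j and reduce the size by at least λ > k. Thus (σ_1↓, σ_2↓) is a frugal equilibrium. ∎

Applying Lemma 5 to the games of Theorem 2, with K = k + 2, gives the following result.

**Theorem 4.** *Consider two-player games with LTL_f goals.*

(a) *For the state measure and every fixed k, the existence of a k-tolerant equilibrium is r.e.-complete. No algorithm separates the games with a frugal equilibrium from those with no k-tolerant equilibrium.*

(b) *For the memory measure, NE Non-Emptiness is r.e.-complete.*

**Games with myopic strategies, and games with costly transitions.** When size is free, the existence of an equilibrium in myopic strategies is decidable [8]. We show that this also fails for frugal players.

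The same game handles the *transition measure*, in the spirit of [2]. It counts the pairs (q, q′) such that δ(q, v) = q′ for some valuation v. A machine has at least as many transitions as states, with equality exactly when it is myopic.

We use the standard device of comparing a computation history with a shifted copy of itself. Fix a deterministic Turing machine, and write its configurations as words padded with blanks. For configurations of equal length, the successor relation D ⊢ E is a local condition on the aligned pair (D, E).

Take four new *separators* α, β, # and $. A *candidate* is a word

w = α D_0 β D_1 # D_2 # ⋯ # D_h $,

where h ≥ 1, each D_r is a configuration, D_0 is initial on the empty input, and D_h is halting. Write ⟨w⟩ for the word in which both players play w, and w⁻ for w without its last letter.

Let Check be the set of words of the following form. In the first round, player 1 plays α and player 2 plays β. Then come one or more blocks. In each block, player 1 plays a configuration D while player 2 plays an equally long E with D ⊢ E. Each block is followed by a round in which both play separators. The word ends when player 2 first plays $.

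Let W_i consist of Foul_i and, for all candidates w, the words in

Open · ⟨w⟩ · Check and Open · ⟨w⁻⟩ · ⟨e_1, $⟩_i.

This game is guarded, and its goals are star-free.

**Theorem 5.** *For two-player games with LTL_f goals, NE Non-Emptiness is r.e.-complete in each of the following settings:*

(a) *all strategies are myopic, and size is the number of states;*

(b) *strategies are unrestricted, and size is the number of transitions.*

*Proof.* The proof of Lemma 2 uses only myopic deviations, so it applies in both settings.

Suppose a machine is consistent with Open · ⟨w⁻⟩, and then plays $ or e_1. Its states in these 3 + |w| rounds are distinct. Indeed, its input equals its output before the last round. A repeated state would therefore make the outputs periodic, and the last letter would have occurred earlier.

If the Turing machine halts, let w be its history, with all configurations padded to the same length. We may assume that it makes at least one step. Let both players play o_1 o_2 o_3 w, using myopic machines with 3 + |w| states. After $, player 1 returns to its α-state and player 2 to its β-state. The continuation has a prefix in Check, so both win. Every winning deviation begins with Open · ⟨w⁻⟩, followed by $ or e_1, so it needs 3 + |w| states. This profile is a frugal equilibrium in both settings.

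Conversely, the play of a frugal equilibrium has a prefix in Open · ⟨w⟩ · Check, for some candidate w. Each player could instead play e_1 in place of $, using a myopic machine of size 3 + |w|. So each machine has exactly the 3 + |w| states already counted. In setting (b) it has no more transitions than states, so it is myopic there too.

The letters α and β each occur once in w. During Check, player 1 therefore repeats w from α, and player 2 repeats it from β. This gives D_0 ⊢ D_1 ⊢ ⋯ ⊢ D_h, so the Turing machine halts. ∎

**Games with priced states.** At *price* ε > 0, a player with machine M receives 1 − ε|M| if it wins, and −ε|M| if it loses.

**Theorem 6.** *Given a game and a rational price ε > 0, it is decidable whether the priced game has a pure Nash equilibrium. For two-player games with LTL_f goals, it is undecidable whether it has one at all sufficiently small prices.*

*Proof.* A machine with more than 1 + 1/ε states is always worse than a one-state machine. Only finitely many profiles and deviations remain to be checked.

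For the second claim, take a guarded game and ε < 1/2. In an equilibrium at price ε, a loser would have one state. Its opponent could secure 1 − 2ε, and so would have at most two states. The loser could then secure 1 − 3ε > −ε, a contradiction. So both players win with machines of minimum size, and the equilibrium is frugal.

Conversely, both players win in a frugal equilibrium of a guarded game. It is therefore an equilibrium at every price ε for which both machines have at most 1/ε states. The claim follows from the games of Theorem 2. ∎

## 6. Concluding Remarks

**Other game models.** For star-free W, the property of having a prefix in W is definable in LTL on infinite words. Theorem 2 therefore also holds for the iterated Boolean games with LTL goals of [6]. It holds for the Reactive Modules games of [8] as well, since these include iterated Boolean games.

**Where the difficulty lies.** For two players, one can decide whether there is a frugal equilibrium in which somebody loses. The loser has one state. A winning opponent needs no more states than the length of a shortest winning word against a constant action, and an automaton for its goal bounds that length. The undecidable case is thus the one in which both players win. When size is free, that case is merely joint satisfiability of the two goals.

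**Open questions.** Three cases are not settled here. Our reductions need both players to care about size, and we do not know what happens if only one does. The number of variables in Theorem 2 is fixed, but we have not reduced it to one per player. Finally, Theorem 4 covers additive tolerance only. The case of players who ignore savings below a fixed fraction of their size remains open.
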